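# A telescoping proof of the global rate of Euclidean CCCP on geodesically convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber and Sra bound the optimality gap of the convex-concave procedure (CCCP) on a geodesically convex objective by $2L\alpha_{\mathcal M}^2(R)/(k+2)$. We prove this bound in two displayed lines, by showing that $k(k+2)$ times the gap starts at zero and grows by at most $2L\alpha_{\mathcal M}^2(R)$ per iteration. The proof needs no auxiliary lemma, optimized parameter, case distinction or nonlinear recurrence. Like the original proof, it uses a scaling property of the function $\alpha_{\mathcal M}$ that the original statement omits. We show that the statement is false without this property, and that every problem in the class admits a function that has it.

## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal M}\ \phi(x)=f(x)-h(x),\tag{1.1}$$

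where $\mathcal M$ is a Riemannian manifold contained in a Euclidean space. The functions $f$ and $h$ are convex along straight lines, and their difference $\phi$ is convex along geodesics (*g-convex*). Several estimation problems over positive definite matrices have this form.

CCCP (Yuille and Rangarajan, 2003) repeatedly replaces $h$ by its linearization and minimizes the result. It never evaluates the Riemannian metric. Nevertheless, the main theorem of Weber and Sra (2022, Thm. 3.5) states that it approaches the global minimum at rate $O(1/k)$.

Their proof compares each new iterate with a point on the geodesic to a minimizer, chosen to give the best bound. That point depends on the current gap, so the argument leads to a nonlinear recurrence with two regimes. We fix the position of the point in advance and weight the gaps so that they telescope to exactly the claimed bound.

### 1.1 Main contributions

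1. We give a short, self-contained proof of the rate, with the same constant, for every $k\ge1$ and for general first-order surrogates (Theorem 3.4). One extra term gives the rate for an inexact oracle (Theorem 3.6).
2. We make explicit a hypothesis that the original proof uses without stating (Assumption 3.1(b)). It cannot be dropped (Appendix A), and it excludes no problem from the class (Section 4).

### 1.2 Related work

**CCCP and majorization-minimization.** The only earlier proof of the theorem that we know is that of Weber and Sra (2022). Our numbered references are to this arXiv text. The conference version is Weber and Sra (2023a), and Cheng and Weber (2024) restate and apply the result. The proof adapts Mairal (2015, Prop. 2.7), who follows Nesterov (2013). We keep the comparison inequality (3.2) from these works, and the idea of Weber and Sra to apply it along a geodesic. We replace the rest of the argument.

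**Prescribed steps and potentials.** Our tools come from convex optimization. The fraction $2/(k+2)$ is the standard Frank–Wolfe step, usually analyzed by induction on the desired bound; see Jaggi (2013) and, on manifolds, Weber and Sra (2023b). Closest to our argument is the potential $k(k+1)\cdot\mathrm{gap}$ of Bansal and Gupta (2019), from which they obtain the denominator $k+1$ for gradient descent. Doikov and Nesterov (2020) use prescribed weights for monotone inexact methods. Weights proportional to $k(k+2)$ occur in the analysis of accelerated methods by Tseng (2008). Our observation is that these weights give the theorem of Weber and Sra directly, with no base case and no sum left to estimate.

**Hidden convexity.** Fatkhullin, He and Hu (2024) study objectives that become convex after a change of variables with Lipschitz inverse. Their Lipschitz condition is the flat counterpart of the linear comparison in Section 4.

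## 2 Background and Notation

### 2.1 Riemannian manifolds

Let $\mathcal M$ be a Hadamard manifold that is a smooth submanifold of a Euclidean space with norm $\|\cdot\|_2$. Its metric need not be the induced one. We write $\|\cdot\|_x$ for the norm on $T_x\mathcal M$ and $d$ for the geodesic distance. The geodesic $\gamma:[0,1]\to\mathcal M$ from $x$ to $z$ satisfies $d(x,\gamma(s))=s\,d(x,z)$. The function $\phi$ is g-convex if, along every such geodesic,

$$\phi(\gamma(s))\le(1-s)\phi(x)+s\phi(z),\qquad 0\le s\le1.$$

### 2.2 Difference of convex functions

The functions $f$ and $h$ are smooth and convex on a convex set $\Omega\supseteq\mathcal M$, and $\phi=f-h$ is g-convex on $\mathcal M$. A function is *$L$-smooth* if its Euclidean gradient is $L$-Lipschitz on $\Omega$.

Fix a minimizer $x^*$ of (1.1) and a starting point $x_0$. Like Mairal and Weber and Sra, we assume throughout that the initial level set is bounded:

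$$d(x,x^*)\le R\quad\text{for all }x\in S:=\{x\in\mathcal M:\phi(x)\le\phi(x_0)\}.\tag{2.1}$$

## 3 Global iteration complexity of CCCP via telescoping

The two geometries are linked by a function $\alpha=\alpha_{\mathcal M}\ge0$, which we normalize by $\alpha(0)=0$.

**Assumption 3.1.**

- (a) $\|x-y\|_2\le\alpha(d(x,y))$ for all $x,y\in S$.
- (b) $\alpha(sr)\le s\,\alpha(R)$ for all $s\in[0,1]$ and $r\in[0,R]$.

**Remark 3.2.** Part (a) is Assumption 3.1 of Weber and Sra, required here only on $S$. Part (b) is absent from their statement but used in their proof. In the display before their (3.5), the term $\alpha^2(sr)$ with $r=d(x_{k-1},x^*)$ is replaced by $s^2\alpha^2(r)$, and then by $s^2\alpha^2(R)$. So we assume nothing beyond what their proof uses. Under (a) alone the bound is false, even with any other constant in place of $2$ (Appendix A).

### 3.1 Algorithm

For $k=0,1,\dots$, CCCP computes

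$$Q_k(x):=f(x)-h(x_k)-\langle\nabla h(x_k),x-x_k\rangle,\qquad x_{k+1}\in\operatorname*{argmin}_{x\in\mathcal M}Q_k(x).\tag{3.1}$$

The minima are assumed to be attained.

### 3.2 Convergence analysis

**Definition 3.3** (Mairal, 2015). The function $Q_k$ is a *first-order surrogate* of $\phi$ near $x_k$ if

1. $Q_k\ge\phi$ at every minimizer of $Q_k$ over $\mathcal M$;
2. the error $\theta_k:=Q_k-\phi$ is $L$-smooth, with $\theta_k(x_k)=0$ and $\nabla\theta_k(x_k)=0$.

In (3.1), $\theta_k$ is the convex function $h$ minus its tangent at $x_k$. Both conditions therefore hold when $h$ is $L$-smooth.

**Theorem 3.4** (Weber and Sra). *Suppose that (2.1) and Assumption 3.1 hold, and that each $Q_k$ is a first-order surrogate of $\phi$ near $x_k$. Then*

$$\Delta_k:=\phi(x_k)-\phi(x^*)\le\frac{2L\alpha^2(R)}{k+2}\qquad\text{for all }k\ge1.$$

*Proof.* Let $y\in\mathcal M$. Integrating the bound $\|\nabla\theta_k(z)\|_2\le L\|z-x_k\|_2$ along the segment from $x_k$ to $y$ gives $\theta_k(y)\le\frac L2\|y-x_k\|_2^2$. Hence

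$$\phi(x_{k+1})\le Q_k(x_{k+1})\le Q_k(y)\le\phi(y)+\tfrac L2\|y-x_k\|_2^2.\tag{3.2}$$

Taking $y=x_k$ shows that the iterates stay in $S$.

Now take $y$ at fraction $\frac2{k+2}$ of the geodesic from $x_k$ to $x^*$. By g-convexity, $\phi(y)-\phi(x^*)\le\frac{k}{k+2}\Delta_k$. In particular $y\in S$, so Assumption 3.1 gives $\|y-x_k\|_2\le\frac{2}{k+2}\alpha(R)$. Inserting both bounds in (3.2),

$$(k+1)(k+3)\,\Delta_{k+1}\le(k+2)^2\Delta_{k+1}\le k(k+2)\,\Delta_k+2L\alpha^2(R).\tag{3.3}$$

Thus $k(k+2)\Delta_k$ starts at $0$ and grows by at most $2L\alpha^2(R)$ per step. It is therefore at most $2kL\alpha^2(R)$. ∎

**Remark 3.5** (Comparison). After (3.2), the earlier proof takes four further steps. With $C=L\alpha^2(R)$, it

1. minimizes $(1-s)\Delta_k+Cs^2/2$ over $s\in[0,1]$;
2. separates the cases $\Delta_k\ge C$ and $\Delta_k<C$;
3. inverts the resulting quadratic recurrence and linearizes it with $(1-t)^{-1}\ge1+t$;
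4. combines the two regimes over the iterations, which in Mairal's full account takes a second case distinction, on $\Delta_0$.

Line (3.3) replaces all four. It never divides by a gap, so the case $\Delta_k=0$ also needs no separate treatment.

### 3.3 Inexact CCCP oracle

Since (3.3) is linear in the gaps, oracle errors simply add up. We use the tolerance of Weber and Sra (2022, Thm. 3.7), with their parameter $s_k$ set to $2/(k+2)$.

**Theorem 3.6.** *Suppose that (2.1) and Assumption 3.1 hold and that $h$ is $L$-smooth. Let $\epsilon\ge0$, and let the points $x_{k+1}\in S$ satisfy*

$$Q_k(x_{k+1})\le\inf_{\mathcal M}Q_k+\tfrac12L\alpha^2(R)\,s_k^2\,\epsilon,\qquad s_k=\tfrac2{k+2}.$$

*Then $\Delta_k\le2L\alpha^2(R)(1+\epsilon)/(k+2)$ for all $k\ge1$.*

*Proof.* Convexity of $h$ gives $\phi\le Q_k$ everywhere, so (3.2) holds with the tolerance added on the right. This adds $2L\alpha^2(R)\epsilon$ to the right side of (3.3). Sum as before. ∎

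To ensure $x_{k+1}\in S$, it suffices to keep $x_k$ whenever the oracle returns a point with a larger value of $Q_k$.

## 4 Applications

This section supplies functions $\alpha$ for concrete geometries. The proof of Theorem 3.4 does not depend on it.

### 4.1 General Hadamard manifolds

**Lemma 4.1.** *Under (2.1), the number*

$$\kappa:=\sup\{\|v\|_2:\ x\in S,\ v\in T_x\mathcal M,\ \|v\|_x\le1\}$$

*is finite, and $\alpha(r)=\kappa r$ satisfies Assumption 3.1.*

*Proof.* The set $S$ is closed and bounded, hence compact by the Hopf–Rinow theorem. So $\kappa$ is the supremum of a continuous function on a compact set. The geodesic between $x,y\in S$ stays in $S$ by g-convexity, so its Euclidean length is at most $\kappa\,d(x,y)$. This proves (a), and (b) is immediate. ∎

Consequently, (2.1) and the $L$-smoothness of $h$ alone give

$$\Delta_k\le\frac{2L\kappa^2R^2}{k+2}\qquad(k\ge1).$$

If the metric is induced by the Euclidean inner product, one may take $\alpha(r)=r$.

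### 4.2 Positive definite matrices

On the positive definite cone $\mathbb P_d$, take the Frobenius norm as the Euclidean norm, and the metric $\|V\|_X=\|X^{-1/2}VX^{-1/2}\|_{\mathrm F}$. Then $\|V\|_{\mathrm F}\le\lambda_{\max}(X)\|V\|_X$. Moreover, $d(X,X^*)\le R$ implies $X\preceq e^RX^*$. Therefore

$$\kappa\le\max_{X\in S}\lambda_{\max}(X)\le e^R\lambda_{\max}(X^*).$$

The restriction of (a) to $S$ matters here. No finite $\alpha$ works on all of $\mathbb P_d$, because $d(tX,tY)=d(X,Y)$ for every $t>0$.

The proof of Theorem 3.4 uses (3.2) only for $y\in S$, so $h$ needs to be $L$-smooth only on the convex hull of $S$. That hull is a compact subset of $\mathbb P_d$. Hence every convex $h\in C^2(\mathbb P_d)$ qualifies for some $L$, including $h=-\log\det$.

## 5 Conclusion

The global rate of CCCP on g-convex problems follows from one comparison inequality and the linear growth of $k(k+2)\Delta_k$. The proof of Theorem 3.4 uses no curvature bound, and neither convexity nor differentiability of $f$. Besides Assumption 3.1, all it needs from the geometry is a minimizing geodesic from each iterate to $x^*$ along which $\phi$ is convex.

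## Appendix A. The scaling condition cannot be dropped

Let $\mathcal M=(0,1)$, with the metric for which $u(x)=\log\frac{x}{1-x}$ is an isometry onto $\mathbb R$. This is a Hadamard manifold. The bounded function with $\alpha(r)=1$ for $r>0$ satisfies Assumption 3.1(a) on all of $\mathcal M$, and it does not depend on the objective.

**Proposition A.1.** *For every $T>3$ there are an instance of (1.1) on $\mathcal M$, with $h$ $L$-smooth and (2.1) satisfied, and an index $K\ge1$ such that*

$$\Delta_K>T-3\qquad\text{while}\qquad\frac{2L\alpha^2(R)}{K+2}<48.$$

*Proof.* Put $\delta=e^{-T}$ and $\phi=u+\delta e^{-u}$. As a function of $u$, this is convex and coercive, with minimum value $1-T$. So $\phi$ is g-convex and has bounded level sets. In the coordinate $x$,

$$\phi'(x)=\frac1{x(1-x)}-\frac\delta{x^2},\qquad \phi''(x)=\frac1{(1-x)^2}+\frac{2\delta-x}{x^3}>-\delta^{-2}.$$

For the last inequality, note that $(2\delta-x)/x^3$ is nonnegative if $x\le2\delta$, and exceeds $-x^{-2}>-\delta^{-2}$ otherwise.

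Choose an integer $K\ge\delta^{-2}$, and set

$$L=24K,\qquad h(x)=\tfrac L2x^2,\qquad f=\phi+h,\qquad x_0=\tfrac12.$$

Then $f$ is strictly convex. The surrogate $Q_k(x)=\phi(x)+\frac L2(x-x_k)^2$ tends to $+\infty$ at both ends of $(0,1)$. It therefore has a unique minimizer, which satisfies $f'(x_{k+1})=Lx_k$.

Let $z_k=\frac12-\frac{6k}{L}$, so that $z_0=x_0$ and $z_K=\frac14$. On $[\frac14,\frac12]$ we have $\phi'<6$. If $k<K$ and $x_k\ge z_k$, then

$$f'(z_{k+1})<6+Lz_{k+1}=Lz_k\le Lx_k=f'(x_{k+1}),$$

and so $x_{k+1}\ge z_{k+1}$. By induction, $x_K\ge\frac14$. It follows that

$$\Delta_K\ge u(\tfrac14)-(1-T)=T-1-\log3>T-3.$$

On the other hand, $2L\alpha^2(R)/(K+2)=48K/(K+2)<48$. ∎

Taking $T=51$ contradicts the bound under (a) alone. Letting $T\to\infty$ rules out every other absolute constant.
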